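# UNIVERSALITY OF LAGRANGE MULTIPLIERS FOR ELLIPTIC CONTROL SYSTEMS WITH MIXED CONTROL-STATE CONSTRAINTS AND POLYNOMIAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex control problems for finitely many Neumann equations $-\Delta y_j+y_j=u_j$ are studied under the constraints $0\le u\le c+\gamma y$, $u\le 1$, where $c$ is uniformly positive and $\gamma$ is a constant nonnegative matrix. Such problems have bounded and measurable Lagrange multipliers. It is shown that nothing more holds in general, even if the data are polynomials of degree at most two. On each bounded Lipschitz domain of dimension $N\ge2$, a single system with one real parameter in the objective is constructed. Every measurable function with values in $[0,1]$ is, for some value of the parameter, the unique multiplier of its first mixed constraint. More generally, every nonempty $L^2$-closed convex set of such functions occurs as the set of these multipliers. A Tikhonov term is allowed. If it is absent, the same holds for optimal controls, with the parameter placed in $c$. Consequently, no rate of approximation in $L^1$ is valid for the multipliers of all these problems.

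**Key words.** Optimal control, elliptic system, mixed control-state constraint, bottleneck problem, continuous linear programming, Lagrange multiplier, regularity, Kelvin transform, Runge approximation.

**AMS subject classifications.** 49K20, 49N60, 49N15, 90C48

## 1. Introduction

This paper deals with the optimal control problem

$$\min J(u):=\int_\Omega\Big(a(x)\cdot u(x)+\frac\kappa2|u(x)|^2\Big)\,dx \tag{1.1}$$

for a control $u=(u_1,\dots,u_n)$, with the state equations

$$-\Delta y_j+y_j=u_j\ \text{ in }\Omega,\qquad \partial_\nu y_j=0\ \text{ on }\partial\Omega,\qquad j=1,\dots,n, \tag{1.2}$$

and the componentwise constraints

$$0\le u(x)\le c(x)+\gamma\,y(x),\qquad u(x)\le 1\qquad\text{a.e. in }\Omega . \tag{1.3}$$

The components are coupled only by the constant nonnegative matrix $\gamma$. This is an elliptic version of Bellman's bottleneck problem with several goods.

Mixed constraints are attractive because their Lagrange multipliers are functions rather than measures. This goes back to the duality theory of continuous linear programming [20]. It was extended to parabolic equations in [3], [1] and to linear elliptic equations in [19]. Rösch and Tröltzsch [14] obtained multipliers in $L^\infty(\Omega)$ for a semilinear elliptic equation under the scalar form of (1.3). They need only a Slater condition, which here is the positivity of $c$, and they allow the two upper bounds to be active together.

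For numerical analysis, boundedness is only a first step. One needs some continuity or differentiability, and one hopes to get it from smooth data. Several results support this hope. Under additional convexity and structural assumptions, Lipschitz continuity is known for optimal controls [15] and also for multipliers [12]. Scalar bang-bang problems can have regular optimal sets [5]. Separated continuous linear programs with piecewise analytic data and a nonempty bounded feasible set have piecewise analytic solutions [13]. For ordinary differential equations, Sussmann [18] showed that every measurable control with values in $[-1,1]$ is time-optimal for some $C^\infty$ system, whereas for analytic systems an optimal control can be chosen analytic on a dense open set. For generic smooth systems, see [4].

We prove that there is no such regularity theory for (1.1)–(1.3) if $N\ge2$. Fix $\Omega$ and $\kappa\ge0$. We construct $n$, $\gamma$, and polynomials $c(x)>0$, $a(x,\theta)$ of degree at most two with the following property:

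*For every measurable $f:\Omega\to[0,1]$ there is a number $\theta\in[0,1]$ such that all Lagrange multipliers $\mu$ of the mixed constraints satisfy $\mu_1=f$.*

Theorem 6.3 is more general. Any nonempty $L^2$-closed convex set of such functions, or of $k$-tuples of them, can be prescribed in place of $\{f\}$. For $\kappa=0$, a second family does the same for optimal controls. Since the constraints and the polynomial $a$ are fixed in advance, $f$ cannot be hidden in a coefficient function, as it is in the $C^\infty$ construction of [18]. Corollary 7.1 turns this into an exact description of the sets formed by components of multipliers.

The result concerns systems. The number $n$ is large, and we make no claim for $n=1$ or for generic data. In our examples, some of the upper constraints are active simultaneously throughout $\Omega$.

The proof has four parts. Section 3 identifies solution sets of certain linear inequalities with sets of multipliers. Section 4 shows that these local inequalities can enforce a nonlocal relation: by harmonic reflection, they translate traces on a sphere, viewed in stereographic coordinates. In Section 5, translations are used to impose countably many linear conditions on a trace, which are read from the digits of $\theta$. Section 6 shows that finitely many traces determine an arbitrary bounded function on $\Omega$, once the function is split along a suitable measurable set.

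Several tools are borrowed. Storing an infinite program in a Cantor expansion is a device from analog computation [17]. Lemma 5.1 uses a bound for a product of the kind introduced by McCormick [11]. Lemma 6.1 follows the duality proof of Runge's theorem due to Lax [10] and Malgrange, and combining Runge's and Baire's theorems is customary for universal functions [9]. Universality theorems of other kinds are known for algebraic differential equations [16] and finite linear programs [6].

**Assumptions.** The set $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded connected open set with Lipschitz boundary. We assume $\kappa\ge0$, $a,c\in L^\infty(\Omega)^n$, $\operatorname{ess\,inf}c_j>0$ for all $j$, and $\gamma_{ij}\ge0$. The inner product of $L^2$ is $(\cdot,\cdot)$, and

$$\mathbb B=\{v\in L^\infty(\Omega):0\le v\le1\}.$$

The scalar solution operator of (1.2) is denoted by $S$; it acts on vectors componentwise. It is self-adjoint, injective and order preserving in $L^2(\Omega)$. Moreover, $S1=1$, and hence $\int_\Omega Sv=\int_\Omega v$. We use the standard estimates

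$$\|Sv\|_{L^\infty(\Omega)}\le C\|v\|_{L^N(\Omega)},\qquad \|Sv\|_{C^1(F)}\le C_F\|v\|_{L^\infty(\Omega)}\quad(F\subset\Omega\text{ compact}), \tag{1.4}$$

see [14, Theorem 3.1] and [8, Chapter 9].

## 2. Lagrange multipliers and their boundedness

Define $L(u,\mu)=J(u)+(\mu,u-c-\gamma Su)$.

**Definition 2.1.** A Lagrange multiplier for a feasible control $\bar u$ is a function $\mu\in L^\infty(\Omega)^n$ such that

$$\mu\ge0,\qquad(\mu,\bar u-c-\gamma S\bar u)=0,\qquad (a+\kappa\bar u+\mu-\gamma^\top S\mu,\,u-\bar u)\ge0\quad\forall u\in\mathbb B^n. \tag{2.1}$$

Equivalently, $(\bar u,\mu)$ is a saddle point of $L$ on $\mathbb B^n\times L^\infty_+(\Omega)^n$. Thus a control that has a multiplier is optimal, and all optimal controls have the same set $\mathcal M$ of multipliers. The following result is the counterpart for systems of [14, Theorem 6.4]. We include a short proof.

**Theorem 2.2.** *The set $\mathcal M$ is nonempty, convex, closed in $L^2(\Omega)^n$, and bounded in $L^\infty(\Omega)^n$.*

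*Proof.* A continuous convex-concave function on a product of nonempty bounded closed convex subsets of Hilbert spaces has a saddle point [7, Chapter VI]. Let $(u,\mu)$ be any saddle point of $L$ on $\mathbb B^n\times M\mathbb B^n$, where $M>0$. The inequalities

$$-\|a\|_{L^1}\le L(u,0)\le L(u,\mu)\le L(0,\mu)=-(c,\mu)$$

bound $\|\mu\|_{L^1}$ independently of $M$.

Where $\mu_j>0$, maximality in $\mu$ gives $u_j\ge(c+\gamma Su)_j>0$. Minimality in $u$ then gives $(a+\kappa u+\mu-\gamma^\top S\mu)_j\le0$. Hence $0\le\mu_j\le|a_j|+(\gamma^\top S\mu)_j$ a.e., and (1.4) yields

$$\|\mu\|_{L^\infty}\le\|a\|_{L^\infty}+C\|\mu\|_{L^\infty}^{1-1/N}\|\mu\|_{L^1}^{1/N}.$$

Therefore $\|\mu\|_{L^\infty}\le C_0$ with $C_0$ independent of $M$. For $M>C_0$, maximality in $\mu$ implies feasibility and complementarity, so $\mu\in\mathcal M$.

Every element of $\mathcal M$ belongs to such a saddle point for large $M$ and obeys the same bound. Convexity and closedness follow from (2.1). $\square$

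## 3. Transformation of linear inequalities into control problems

A *cell* is a set $\{x\in\Omega:g_1(x)>0,\dots,g_r(x)>0\}$, where the $g_i$ are nonzero polynomials of degree at most two. In particular, $\Omega$ is a cell.

**Definition 3.1.** A *system* consists of finitely many unknowns $v_j\in L^\infty(\Omega)$, constant bounds $|v_j|\le M_j$, and finitely many inequalities

$$\sum_j(\alpha_jv_j+\beta_jSv_j)\le p(x,\theta)\quad\text{a.e. on a cell}. \tag{3.1}$$

Here $\alpha_j,\beta_j$ are real constants, $p$ is a polynomial of degree at most two, and $\theta\in[0,1]$ is a parameter.

In this section we fix a system that includes the conditions $v_1,\dots,v_k\in\mathbb B$. Let $K(\theta)\subset\mathbb B^k$ be the projection of its solution set onto these unknowns.

**Lemma 3.2.** *The set $K(\theta)$ is also the projection onto the first $k$ components of the set of all $v\in L^\infty(\Omega)^n$ satisfying conditions of the form*

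$$\begin{aligned}&v_j\in\mathbb B&&(j\in I_1),&\qquad &v_j=1_{\{g_j>0\}}&&(j\in I_2),\\ &v_j=p_j+(TSv)_j&&(j\in I_3),&\qquad&(TSv)_j=\delta_j&&(j\in I_4).\end{aligned}\tag{3.2}$$

*The sets $I_1,\dots,I_4$ partition $\{1,\dots,n\}$, with $1,\dots,k\in I_1$, and the following holds.*

- *The matrix $T$ is constant and nonnegative, and its entries add up to at most $1/4$. Its rows in $I_1\cup I_2$ and its columns in $I_4$ vanish.*
- *The polynomials $g_j(x)\not\equiv0$ and $p_j(x,\theta)$ have degree at most two. They satisfy $|g_j|\le\frac14$ and $\frac14\le p_j\le\frac12$ on $\bar\Omega\times[0,1]$. The $\delta_j\in(0,1)$ are constants.*
- *Every solution has $v_j\in\mathbb B$ for $j\in I_3$.*

*Proof.* After affine substitutions for $j>k$, all unknowns range over $\mathbb B$. They will belong to $I_1$. An inequality on a cell is equivalent to the inequality on $\Omega$ obtained by adding a large multiple of $\sum_i(1-1_{\{g_i>0\}})$ to its right-hand side. A large multiple of a new unknown in $\mathbb B$ serves as a slack variable and turns it into an equation.

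For each indicator function, introduce an unknown of class $I_2$, scaling $g_i$ as required. For each polynomial $p$, introduce an unknown of class $I_3$ equal to $\frac38+\varepsilon p$. For each term $Sv_i$, introduce one equal to $\frac14+\varepsilon Sv_i$. We take $\varepsilon>0$ so small that the bounds on the $p_j$ hold and the entries of $T$ used so far add up to at most $1/8$. All these unknowns have values in $[0,1]$.

The remaining conditions are now equations $\sum_i\alpha_iv_i=\delta$ with constants $\alpha_i,\delta$. For each $v_i$, add an unknown $v_i'\in\mathbb B$ and the equation $v_i+v_i'=1$. By adding multiples of these equations to the others, we make all coefficients nonnegative and all right-hand sides positive. Multiply every equation by a small positive constant and apply $S$. Since $S$ is injective and $S1=1$, this gives equivalent conditions of class $I_4$. The components of $v$ with index in $I_4$ occur in no condition. $\square$

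**Theorem 3.3.** *Each of the following properties holds for a suitable family of problems (1.1)–(1.3). In both families, $\gamma$ is independent of $\theta$, its entries add up to at most $1/4$, and $a,c$ are polynomials of degree at most two with $c>0$ on $\bar\Omega\times[0,1]$.*

(i) *The number $\kappa\ge0$ is prescribed, and only $a$ depends on $\theta$. If $K(\theta)\ne\emptyset$, then $\{(\mu_1,\dots,\mu_k):\mu\in\mathcal M\}=K(\theta)$.*

(ii) *We have $\kappa=0$, and only $c$ depends on $\theta$. If $K(\theta)\ne\emptyset$, then $\{(u_1,\dots,u_k):u\text{ optimal}\}=K(\theta)$.*

*Proof.* (i) Put $\gamma=T^\top$ and $\zeta_j=\frac12\sum_iT_{ij}\in[0,\frac18]$. Define $\bar u$, $c$ and $a$ by the following table.

| class | $\bar u_j$ | $c_j+\zeta_j$ | $a_j$ |
|---|---|---|---|
| $I_1$ | $1$ | $1$ | $-1-\kappa$ |
| $I_2$ | $\min(1,1-g_j)$ | $1-g_j$ | $-1-\kappa(1-g_j)$ |
| $I_3$ | $1/2$ | $1/2$ | $-p_j-\kappa/2$ |
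| $I_4$ | $1/2$ | $2$ | $\delta_j-\kappa/2$ |

Then $c>0$. Only the rows of $T$ in $I_3\cup I_4$ can be nonzero, so $\gamma S\bar u=\zeta$ and $\bar u$ is feasible. We evaluate (2.1) pointwise.

- For $j\in I_1$, both upper constraints are active, and (2.1) says $0\le\mu_j\le1$.
- For $j\in I_2$, it says $\mu_j=1$ where $g_j>0$. Where $g_j<0$, the mixed constraint is inactive and $\mu_j=0$. The remaining condition $-1+\kappa g_j\le0$ holds there.
- For $j\in I_3$, it says $\mu_j=p_j+(TS\mu)_j\ge0$.
- For $j\in I_4$, it says $\mu_j=0$ and $(TS\mu)_j=\delta_j$.

Thus the multipliers for $\bar u$ are exactly the solutions of (3.2) that vanish on the indices in $I_4$. If there is one, then $\bar u$ is optimal and these solutions form $\mathcal M$.

(ii) Put $\gamma=T$. Let $c_j=2$ on $I_1\cup I_2$, $c_j=p_j$ on $I_3$, and $c_j=1-\delta_j$ on $I_4$. Minimize

$$\sum_{j\in I_2}\int_\Omega g_j(1_{\{g_j>0\}}-u_j)+\sum_{j\in I_3\cup I_4}\int_\Omega(c+TSu-u)_j+\sum_{j\in I_4}\int_\Omega(1-u_j).$$

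Since $\int Su_i=\int u_i$, this equals $(a,u)$ up to an additive constant, with a polynomial $a$ independent of $\theta$. All integrands are nonnegative on the feasible set. The feasible controls with value zero are exactly the solutions of (3.2) with $u_j=1$ for $j\in I_4$. $\square$

It remains to construct one system for which $K(\theta)$ runs through all nonempty closed convex subsets of $\mathbb B^k$.

## 4. Traces and reflections

After a translation, $\Omega$ contains the closure of a ball $D=\{|x|<\rho\}$. Put $\Sigma=\partial D$.

If $R$ is an inversion in a sphere or a reflection in a hyperplane, let $|R'|$ be its scalar conformal factor. The Kelvin transform [2, Chapter 4] satisfies

$$\mathcal K_Ry:=|R'|^{(N-2)/2}\,y\circ R,\qquad \Delta\mathcal K_Ry=|R'|^{(N+2)/2}\,(\Delta y)\circ R. \tag{4.1}$$

Fix an inversion $I$ whose center lies on $\Sigma$. It maps $D$ onto a half-space, whose boundary we identify isometrically with $\mathbb R^{N-1}$. By the *trace* of $y$ we mean the restriction of $\mathcal K_Iy$ to $\mathbb R^{N-1}$. It equals $\omega(s)\,y(Is)$, where the smooth positive function $\omega$ is the trace of $1$. Define

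$$\mathcal T=\{\text{trace of }Sv:v\in L^\infty(\Omega)\},\qquad\|t\|_{\mathcal T}=\inf\{\|v\|_{L^\infty}:Sv\text{ has trace }t\}.$$

This is a Banach space, being a quotient of $L^\infty(\Omega)$ by a closed subspace. By (1.4), its unit ball is uniformly bounded and uniformly Lipschitz on each bounded subset of $\mathbb R^{N-1}$.

A reflection $R_0$ in a hyperplane of $\mathbb R^{N-1}$ extends to a reflection of $\mathbb R^N$ that preserves $I(D)$. Then $R=IR_0I$ is the inversion or reflection in a sphere or hyperplane orthogonal to $\Sigma$, which we call the *mirror*. The map $R$ is smooth near $\bar D$ and preserves $D$ and $\Sigma$. By the chain rule, if $y$ has trace $t$, then $\mathcal K_Ry$ has trace $t\circ R_0$.

**Lemma 4.1.** (i) *Reflections, translations, and multiplication by a function in $C_c^\infty(\mathbb R^{N-1})$ are bounded operators in $\mathcal T$.*

(ii) *Each $t\in\mathcal T$ is the trace of a function $Sv$ that is harmonic in $D$, with $\|v\|_{L^\infty}\le C\|t\|_{\mathcal T}$.*

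*Proof.* A function $y\in C^1_c(\Omega)$ with bounded Laplacian equals $S(y-\Delta y)$. By a cut-off, every $C^1$ function with bounded Laplacian on a fixed neighborhood of $\Sigma$ therefore has its trace in $\mathcal T$, with the corresponding estimate. The product rule and (4.1) now give (i) for multiplications and reflections. A translation is a product of two reflections.

For (ii), let $t$ be the trace of $y_0=Sv_0$. Let $w\in C^1(\bar D)$ solve $\Delta w=\Delta y_0$ in $D$ and $w=0$ on $\Sigma$. Then $\|w\|_{C^1(\bar D)}\le C\|v_0\|_{L^\infty}$. For $|x|>\rho$, put

$$w(x)=-(\rho/|x|)^{N-2}\,w(\rho^2x/|x|^2).$$

The extension is $C^1$ across $\Sigma$, and its Laplacian is bounded by (4.1). If $\varphi\in C_c^\infty(\Omega)$ equals one near $\bar D$, then $y_0-\varphi w$ has the required properties. $\square$

A *field* of a system is a function $y=Sv$, where $v$ is a fixed linear combination of the unknowns. Both $y$ and $\Delta y=y-v$ may be used in (3.1). The Lipschitz constant of a field on $\bar D$ and the norm of its trace are bounded uniformly over all solutions.

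We say that a condition can be *imposed* if we can add finitely many unknowns and inequalities so that exactly those old solutions that satisfy the condition extend to new solutions. A trace is *available* if such an enlargement provides a field with this trace and excludes no old solution.

**Lemma 4.2.** *Let $t$ be the trace of a field.*

(i) *The condition $t\le0$ can be imposed on any closed ball of positive radius and on any closed half-space of $\mathbb R^{N-1}$.*

(ii) *Suppose that, for all solutions, $t$ vanishes on a fixed half-space whose boundary is orthogonal to $w\ne0$. Then $t(\cdot-w)$ is available.*

*Proof.* (i) The closure of the image of the set under $I$ is a cap $\Sigma\cap\{\ell\ge0\}$, where $\ell$ is affine and $\{\ell=0\}$ meets $\Sigma$ transversally. The distance from $x\in D\cap\{\ell>0\}$ to this cap is at most $C(\rho^2-|x|^2)$. Hence, for large $M$, the condition is equivalent to

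$$y\le M(\rho^2-|x|^2)\quad\text{on the cell }D\cap\{\ell>0\},$$

where $y$ is the field in question.

(ii) We first show that a trace $t_0$ can be required to be odd, that is, $t_0\circ R_0=-t_0$. By (i) and Lemma 4.1(ii), we can add a field $y$ with trace $t_0$ and $\Delta y=0$ on $D$.

If $t_0$ is odd, the harmonic function $y+\mathcal K_Ry$ vanishes on $\Sigma$ and hence in $D$. Since $\mathcal K_Ry=y$ on the mirror, $y$ vanishes on the part of the mirror in $D$. Conversely, if $y$ vanishes there, then $y+\mathcal K_Ry$ has zero Cauchy data on it. This function then vanishes in $D$, and $t_0$ is odd.

Write the mirror as $\{g=0\}$, where $g$ is affine or $g(x)=|x-x_0|^2-r_0^2$. For $x\in D$, the nearest point of the mirror lies on the segment from $x$ to $Rx$, and so it lies in $D$. Its distance from $x$ is at most $C|g(x)|$. Thus oddness is equivalent to $|y|\le\pm Mg$ on the two cells $D\cap\{\pm g>0\}$, for large $M$.

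Now suppose that $t$ vanishes on one side of the hyperplane of $R_0$. Add a field whose trace $t'$ vanishes on the other side, and impose that $t-t'$ is odd. These conditions are equivalent to $t'=t\circ R_0$. By Lemma 4.1(i), they can be met within a fixed bound for the new unknown. Hence $t\circ R_0$ is available.

Finally, choose coordinates with $w=(\lambda,0,\dots,0)$ and $t=0$ on $\{s_1\le0\}$. Reflect $t$ in $\{s_1=-|\lambda|\}$. The result vanishes on $\{s_1\ge-2|\lambda|\}$, so it can be reflected in $\{s_1=-|\lambda|+\lambda/2\}$. This produces $t(\cdot-w)$. $\square$

## 5. Prescribing traces by one parameter

We begin with linear inequalities that recover a binary sequence from a real number.

**Lemma 5.1.** *Let $\bar d_j\in\{0,1\}$ and $\theta=3\sum_{j\ge1}4^{-j}\bar d_j$. There are numbers $d_j,\xi_j,\eta_j\in[0,1]$ with $\xi_0=\theta$, $\eta_0=\theta^2$ and*

$$4\xi_{j-1}=\xi_j+3d_j,\qquad16\eta_{j-1}\ge\eta_j+9d_j+6(d_j+\xi_j-1)_+\qquad(j\ge1). \tag{5.1}$$

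*Every such solution satisfies $d_j=\bar d_j$ for all $j$.*

*Proof.* One solution is $d_j=\bar d_j$, $\xi_j=3\sum_{i\ge1}4^{-i}\bar d_{j+i}$, $\eta_j=\xi_j^2$.

For an arbitrary solution, $d_j(d_j+\xi_j-1)\le(d_j+\xi_j-1)_+$ gives

$$16\xi_{j-1}^2=\xi_j^2+6d_j(d_j+\xi_j)+3d_j^2\le\xi_j^2+9d_j+6(d_j+\xi_j-1)_+-3d_j(1-d_j).$$

Therefore $16(\eta_{j-1}-\xi_{j-1}^2)\ge\eta_j-\xi_j^2+3d_j(1-d_j)$. The sequences are bounded, so iteration yields

$$0=\eta_0-\xi_0^2\ge3\sum_{j\ge1}16^{-j}d_j(1-d_j).$$

Hence $d_j\in\{0,1\}$. Moreover $\theta=3\sum4^{-j}d_j$, and expansions in base four with digits $0$ and $3$ are unique. $\square$

Put $h=1/(3N)$ and $Q=[0,h]^{N-1}$. Let $B_r$ be the closed ball of radius $r$ about $0$ in $\mathbb R^{N-1}$.

**Theorem 5.2.** *Let a system independent of $\theta$ be given, and let $t=(t^1,\dots,t^m)$ be traces of its fields. The system has an enlargement with the following property. For every nonempty compact convex set $\mathcal C\subset C(Q)^m$, there is $\theta\in[0,1]$ such that a solution of the given system extends to a solution of the enlarged one if and only if $t|_Q\in\mathcal C$.*

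*Proof.* Add fields that are required to agree on $D$ with $1$, $|x-I(0)|^2$, $\theta$ and $\theta^2$, where $0$ is the origin of $\mathbb R^{N-1}$. They exist by a cut-off. Their traces are $\omega$, $q$, $\theta\omega$ and $\theta^2\omega$, where $q(0)=0$ and $q>0$ elsewhere. Put $t^{m+1}=\omega$ and $t^{m+2}=q$.

Let $\varphi_r$ be a smooth function with values in $[0,1]$, equal to one on $B_r$ and supported in $B_{r+1}$. Define

$$\tilde t^{\,i}=\varphi_1t^i\quad(i\le m+1),\qquad\tilde t^{\,m+2}=\varphi_3q .$$

**(i) Programs.** A *step* is a vector of length $h$ or $\sqrt2h$ parallel to a coordinate axis. We use the following instructions, numbered $l=1,\dots,P$:

- move by $w$, for each step $w$;
- add $t^i$ or subtract $t^i$, for $1\le i\le m+2$;
- test, which has the number $P$.

An infinite sequence $(l_r)_{r\ge0}$ of instructions defines positions $s_r$ and sums $A_r$, starting from $s_0=0$ and $A_0=0$. A move sets $s_{r+1}=s_r+w$. An addition or subtraction sets $A_{r+1}=A_r\pm t^i(s_r)$. Everything else stays unchanged. The sequence is a *program* if all $s_r$ lie in $B_1$. It *accepts* $t$ if $A_r\le0$ whenever $l_r=P$.

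The set $Q_0$ of points of $Q$ that programs can reach is dense in $Q$. Indeed, in one coordinate we can repeatedly add $h$ and reduce modulo $\sqrt2h$. This is an irrational rotation, and all intermediate positions lie in $[0,3h]$.

With a program we also associate the functions

$$F_r(s)=\sum_{r'<r}\pm\,\tilde t^{\,i(r')}(s-s_r+s_{r'}), \tag{5.2}$$

where the sum runs over the additions and subtractions performed so far. For the three kinds of instructions, $F_{r+1}$ equals $F_r(\cdot-w)$, $F_r\pm\tilde t^{\,i}$ and $F_r$, respectively. By Lemma 4.1,

$$\operatorname{supp}F_r\subset B_6,\qquad|F_r|\le Cr,\qquad\|F_r\|_{\mathcal T}\le C\Lambda^r. \tag{5.3}$$

The constants $C$ and $\Lambda\ge2$ depend neither on the program nor on the solution.

**(ii) A program for $\mathcal C$.** We construct a program such that, for every solution of the given system:

(a) if the program accepts $t$, then $t|_Q\in\mathcal C$;

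(b) if $t|_Q\in\mathcal C$, then $F_r\le0$ on all of $\mathbb R^{N-1}$ whenever $l_r=P$.

Consider the finite sums

$$\Phi(t)=\sum_j\pm\,t^{i_j}(\sigma_j),\qquad i_j\le m+1,\quad\sigma_j\in Q_0,$$

with repetitions allowed, that satisfy $\max_{\mathcal C}\Phi<0$. They form a countably infinite family of affine functionals on $C(Q)^m$.

Suppose that $t|_Q\notin\mathcal C$. By compactness, there is a finite subset of $Q_0$ on which $t$ agrees with no element of $\mathcal C$. Separate strictly in the resulting finite-dimensional space. The coefficients can be taken rational, and the constant term can be taken as a rational multiple of $\omega(0)$. Clearing denominators gives a member of the family with $\Phi(t)>0$.

Now fix a member $\Phi$. The functions $G_t(s)=\sum_j\pm\,\tilde t^{\,i_j}(s+\sigma_j)$ are supported in $B_3$, and they are bounded and Lipschitz uniformly over all solutions. If $t|_Q\in\mathcal C$, then $G_t(0)\le\max_{\mathcal C}\Phi<0$. Hence there is an integer $n_\Phi\ge0$ with $G_t\le n_\Phi\varphi_3q$ everywhere, for all these $t$.

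The *block* for $\Phi$ visits the points $\sigma_j$ and performs the additions and subtractions in $\Phi$. It then returns to $0$, subtracts $q$ exactly $n_\Phi$ times, and tests. Finally it undoes its moves, additions and subtractions in reverse order, which restores $s_r=0$, $A_r=0$ and $F_r=0$. At the test,

$$A_r=\Phi(t),\qquad F_r=G_t-n_\Phi\varphi_3q .$$

The concatenation of all blocks therefore satisfies (a) and (b).

For $r\ge0$ and $1\le l\le P$, put $\bar d_{rP+l}=1$ if $l=l_r$, and $\bar d_{rP+l}=0$ otherwise. Let $\theta$ be the number assigned to this sequence in Lemma 5.1.

**(iii) The enlarged system.** Nothing in this step depends on $\mathcal C$. Put

$$b=(20,\dots,20),\qquad H=\{s:s\cdot b\ge-|b|^2/2\}.$$

The balls $B_9+rb$, $r\in\mathbb Z$, are disjoint. They lie in $H$ for $r\ge0$ and outside $H$ for $r<0$. Choose $\varepsilon>0$ such that $\varepsilon\Lambda$ times the norm of $z\mapsto z(\cdot-b)$ in $\mathcal T$ is at most $1/2$. Write

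$$Zz=\varepsilon^{-1}z(\cdot+b),\qquad z_r=Z^rz .$$

Add fields with traces

$$e,\quad z,\quad \tau^i\ \ (1\le i\le m+2),\quad d^l\ \ (1\le l\le P),\quad\xi^l,\eta^l\ \ (0\le l\le P).$$

Require these traces to vanish on $\{s\cdot b\le-9|b|\}$ and on each half-space where one coordinate is at most $-9$. By Lemma 4.2, their translates by $\pm b$ and by all steps are available. According to the instruction $l$, let $O_lz$ denote $z(\cdot-w)$, $z\pm\tau^i$ or $z$.

On $B_1$, impose

$$e=\omega,\qquad\xi^0=\theta\omega,\qquad\eta^0=\theta^2\omega,\qquad\tau^i=t^i,\qquad z=0. \tag{5.4}$$

On $H$, require all $d^l,\xi^l,\eta^l$ to lie between $0$ and $e$, and impose for $1\le l\le P$

$$\begin{gathered}Ze=e,\qquad\xi^P=Z\xi^0,\qquad\eta^P=Z\eta^0,\\ 4\xi^{l-1}=\xi^l+3d^l,\qquad16\eta^{l-1}\ge\eta^l+9d^l+6(d^l+\xi^l-e)_+,\end{gathered}\tag{5.5}$$

$$2Z\tau^i=\tau^i,\qquad|2Zz-O_lz|\le M(e-d^l),\qquad z\le M(e-d^P). \tag{5.6}$$

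These amount to finitely many linear inequalities between traces, so Lemma 4.2(i) applies. The constant $M$ and the bounds for the new unknowns are fixed in step (v).

**(iv) Necessity.** Take a solution of the enlarged system for the number $\theta$ from (ii), and fix $s\in B_1$. All points $s+rb$, $r\ge0$, lie in $H$. Hence $e_r(s)=\omega(s)>0$ and $\tau^i_r(s)=2^{-r}t^i(s)$.

Divide $d^l_r(s)$, $\xi^l_r(s)$ and $\eta^l_r(s)$ by $\omega(s)$, and give these numbers the index $j=rP+l$. By (5.4) and (5.5), this is consistent and produces a solution of (5.1). Lemma 5.1 shows that $d^{l_r}_r=e_r$ on $B_1$.

By (5.6), we obtain $2z_{r+1}=(O_{l_r}z)_r$ on $B_1$, and $z_r\le0$ on $B_1$ if $l_r=P$. Evaluating the first relation at $s_{r+1}$ gives, by induction,

$$2^rz_r(s_r)=A_r .$$

The program therefore accepts $t$, and $t|_Q\in\mathcal C$ by (a).

**(v) Sufficiency.** Let $t|_Q\in\mathcal C$. If the functions $f_r$ are supported in $B_8$ and $\|f_r\|_{\mathcal T}\le C\Lambda^r$, then the series

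$$[f_r]:=\sum_{r\ge0}\varepsilon^rf_r(\cdot-rb)$$

converges in $\mathcal T$ and has norm at most $2C$. Its image under $Z^r$ equals $f_r$ on $B_9$. With a solution of (5.1), define

$$\begin{gathered}e=[\varphi_7\omega],\qquad\tau^i=[2^{-r}\tilde t^{\,i}],\qquad z=[2^{-r}F_r],\\ d^l=[d_{rP+l}\,\varphi_7\omega],\qquad\xi^l=[\xi_{rP+l}\,\varphi_7\omega],\qquad\eta^l=[\eta_{rP+l}\,\varphi_7\omega].\end{gathered}$$

By (5.3), the norms of these traces are bounded independently of the program and of $t$. This fixes the bounds for the new unknowns. The support conditions, the bounds between $0$ and $e$, (5.4), (5.5), and the first condition in (5.6) hold by construction.

In $H$, the left-hand sides of the other two conditions in (5.6) vanish outside the balls $B_7+rb$. On $B_7+rb$, they are bounded by $C\varepsilon^r$, because $|F_r|\le Cr$. On the same ball, $e\ge\varepsilon^r\min_{B_7}\omega$. Hence a fixed $M$ takes care of all cases in which $d^l$ vanishes on this ball.

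In the remaining case $l=l_r$, the recursion for $F_r$ gives $2Zz=O_lz$ on this ball. If $l_r=P$, then also $z\le0$ there, by (b). All conditions are satisfied. $\square$

## 6. Realization of arbitrary multipliers and controls

We now pass from traces to functions on $\Omega$. Put $\Omega_1=D$, $\Omega_2=\Omega\setminus\bar D$, and $\Sigma_0=I(\operatorname{int}Q)\subset\Sigma$. For $\psi\in C_c(\Sigma_0)$, define $p_\psi\in L^2(\Omega)$ by

$$(p_\psi,g)=\int_\Sigma\psi\,Sg\,ds\qquad\forall g\in L^2(\Omega).$$

Let $\mathcal R$ be the linear space of these functions. Thus $g$ is orthogonal to $\mathcal R$ if and only if $Sg=0$ on $\Sigma_0$.

**Lemma 6.1.** *For $i=1,2$, every real measurable function on $\Omega_i$ is a limit in measure on $\Omega_i$ of functions from $\mathcal R$.*

*Proof.* Let $F$ be a finite union of disjoint closed balls in $\Omega_i$. Let $\varphi\in C_c^\infty(\Omega)$ be a constant multiple of $e^{x_1}$ near each of these balls. We claim that $\varphi|_F$ lies in the closure of $\mathcal R|_F$ in $L^2(F)$.

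Let $g\in L^2(\Omega)$ vanish outside $F$ and be orthogonal to $\mathcal R$. Then $y=Sg$ is analytic in $\Omega\setminus F$ and vanishes on $\Sigma_0$. Since $N\ge2$, the sphere is connected, so $y=0$ on $\Sigma$. Testing the equation with $y\,1_{\Omega_{3-i}}\in H^1(\Omega)$ shows that $y=0$ in $\Omega_{3-i}$. The set $\Omega\setminus F$ is connected, and hence $y$ vanishes there. Consequently

$$(g,\varphi)=(y,\varphi-\Delta\varphi)=0,$$

which proves the claim.

By Vitali's covering theorem, $F$ can be made up of arbitrarily small balls and cover all of $\Omega_i$ except a set of arbitrarily small measure. Any uniformly continuous function is then uniformly close on $F$ to a function $\varphi$ as above. Uniformly continuous functions are dense for convergence in measure. $\square$

**Lemma 6.2.** *There is a measurable set $E\subset\Omega$ such that the following holds for $i=1,2$.*

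(i) *If $\chi\in\mathbb B$ and $S((\chi-1_E)1_{\Omega_i})=0$ on $\Sigma_0$, then $\chi=1_E$ on $\Omega_i$.*

(ii) *If $g\in L^\infty(\Omega)$ vanishes on $E$ or on $\Omega\setminus E$, and $S(g1_{\Omega_i})=0$ on $\Sigma_0$, then $g=0$ on $\Omega_i$.*

*Proof.* Modulo null sets, the measurable subsets of $\Omega$ form a complete metric space with distance $|E\triangle E'|$. Put $\sigma_E=2\cdot1_E-1$. Let $i\in\{1,2\}$, let $\delta>0$ be rational, and let $f$ belong to a fixed countable dense subset of $L^1(\Omega)$. Consider the three conditions

$$\inf_{p\in\mathcal R}\int_{\Omega_i}(1-\sigma_Ep)_+<\delta,\qquad\inf_{p\in\mathcal R}\int_{\Omega_i\cap E}|f-p|<\delta,\qquad\inf_{p\in\mathcal R}\int_{\Omega_i\setminus E}|f-p|<\delta. \tag{6.1}$$

For fixed $p$, the integrals depend continuously on $E$. Each condition therefore defines an open family of sets.

These families are also dense. Let $E_0$ be given. By Lemma 6.1, some $p\in\mathcal R$ satisfies $|p-2\sigma_{E_0}|<1$ on $\Omega_i\setminus G$, where $G\subset\Omega_i$ has arbitrarily small measure. Let $E$ agree with $\{p>0\}$ in $\Omega_i$ and with $E_0$ elsewhere. Then $E\triangle E_0\subset G$, and on $\Omega_i$ we have

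$$(1-\sigma_Ep)_+=(1-|p|)_+\le1_G .$$

This settles the first condition. For the other two, choose $p$ with $|f-p|<\delta/|\Omega|$ on $\Omega_i$ outside a small set $G$. Then take $E=E_0\setminus G$ or $E=E_0\cup G$, respectively.

By Baire's theorem, one set $E$ satisfies all of the countably many conditions (6.1).

Under the hypothesis of (i), we have $\int_{\Omega_i}|\chi-1_E|\,\sigma_Ep=\int_{\Omega_i}(1_E-\chi)p=0$ for all $p\in\mathcal R$. Hence

$$\int_{\Omega_i}|\chi-1_E|=\int_{\Omega_i}|\chi-1_E|\,(1-\sigma_Ep)\le\int_{\Omega_i}(1-\sigma_Ep)_+,$$

and the right-hand side can be made arbitrarily small. Assertion (ii) follows because $\mathcal R$ is dense in $L^1(\Omega_i\cap E)$ and in $L^1(\Omega_i\setminus E)$. $\square$

We can now prove the main result.

**Theorem 6.3.** *Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded Lipschitz domain, and let $k\ge1$.*

(i) *For every $\kappa\ge0$, there are $n\ge k$, a constant nonnegative matrix $\gamma$, and vectors of polynomials $c(x)$, $a(x,\theta)$ of degree at most two, with $c>0$ on $\bar\Omega$, that have the following property. For every nonempty convex $L^2$-closed set $K\subset\mathbb B^k$, there is $\theta\in[0,1]$ such that the multipliers of (1.1)–(1.3) satisfy*

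$$\{(\mu_1,\dots,\mu_k):\mu\in\mathcal M\}=K.$$

(ii) *For $\kappa=0$, there are $n$, $\gamma$, $a(x)$ and $c(x,\theta)$ of the same kind, with $c>0$ on $\bar\Omega\times[0,1]$, such that for every such $K$ there is $\theta\in[0,1]$ with*

$$\{(u_1,\dots,u_k):u\text{ solves (1.1)–(1.3)}\}=K.$$

*In both cases, the entries of $\gamma$ add up to at most $1/4$.*

*Proof.* Start with unknowns $f_1,\dots,f_k,\chi,f_1',\dots,f_k'\in\mathbb B$ subject to

$$0\le f_j'\le\chi,\qquad0\le f_j-f_j'\le1-\chi. \tag{6.2}$$

Let $g$ run through the $2k+1$ functions $\chi$, $f_j'$ and $f_j-f_j'$. For $i=1,2$, add an unknown that equals $g$ on the cell $\Omega_i$ and zero on the other cell. Let $t$ be the vector of the $4k+2$ traces of the fields $S(g1_{\Omega_i})$. Enlarge this system by Theorem 5.2, and let $K(\theta)$ be the projection of the resulting solution set onto $f=(f_1,\dots,f_k)$. The system does not depend on $K$.

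Now let $K$ be given, and take $E$ from Lemma 6.2. For $f\in K$, the choice $\chi=1_E$, $f'=1_Ef$ satisfies (6.2). Denote its trace vector by $t[f]$, and put

$$\mathcal C=\{t[f]|_Q:f\in K\}.$$

The map $f\mapsto t[f]|_Q$ is affine. By (1.4) and the Arzelà–Ascoli theorem, it takes weakly convergent sequences in $K$ to uniformly convergent ones. As $K$ is weakly compact, $\mathcal C$ is nonempty, convex and compact. Choose $\theta$ for $\mathcal C$ by Theorem 5.2. Then $K\subset K(\theta)$.

Conversely, any solution for this $\theta$ satisfies $t=t[\hat f]$ on $Q$ for some $\hat f\in K$. Lemma 6.2(i) gives $\chi=1_E$ on $\Omega$. By (6.2), $f'$ vanishes outside $E$ and $f-f'$ vanishes on $E$. Lemma 6.2(ii) then gives $f'=1_E\hat f$ and $f-f'=1_{\Omega\setminus E}\hat f$. Hence $f=\hat f\in K$.

Thus $K(\theta)=K$, and Theorem 3.3 yields both assertions. $\square$

*Remarks.* Since $\gamma$ is small, the operator $u\mapsto u-\gamma Su$ is invertible, so the phenomenon is not caused by eigenvalues. If $\kappa>0$ in (i), the optimal control is unique. By the proof of Theorem 3.3, it is Lipschitz, piecewise polynomial, and the same for all $K$.

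Some dependence of the data on $x$ is necessary. If $a$ and $c$ are constant, then the mean value of an optimal control is optimal, and the mean value of a multiplier is a multiplier. We do not know whether affine data would suffice.

## 7. An application to regularity and approximation

Together, Theorems 2.2 and 6.3 determine which sets are formed by components of multipliers.

**Corollary 7.1.** *Fix $\Omega$ as above, $\kappa\ge0$, and $K\subset L^\infty(\Omega)^k$. The following statements are equivalent.*

(i) *$K$ is the projection of $\mathcal M$ onto $k$ components for some problem (1.1)–(1.3), with any $n$, under the assumptions of Section 1.*

(ii) *The same holds with polynomials $a,c$ of degree at most two.*

(iii) *$K$ is nonempty, convex, closed in $L^2$, bounded in $L^\infty$, and consists of nonnegative functions.*

*Proof.* Clearly (ii) implies (i). By Theorem 2.2, $\mathcal M$ is convex, bounded in $L^\infty$ and weakly compact in $L^2$, so (i) implies (iii). If (iii) holds, choose $M>0$ with $K\subset M\mathbb B^k$. Apply Theorem 6.3(i) to $K/M$ and $\kappa/M$, and multiply the objective by $M$. $\square$

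In particular, a uniquely determined component of the multiplier can be the indicator function of an arbitrary measurable set. If this set and its complement have positive measure in every ball in $\Omega$, then no representative of the multiplier has a point of continuity. For $\kappa=0$, Theorem 6.3(ii) shows likewise that every measurable set is the active set $\{u_1=1\}$ of all optimal controls, for some $\theta$.

The next result excludes error estimates, even with constants that depend on the problem.

**Corollary 7.2.** *Consider the family of Theorem 6.3(i) with $k=1$. Let $X_m\subset L^1(\Omega)$ be nonempty compact sets, and let $\varepsilon_m>0$ tend to zero. Then there is $\theta\in[0,1]$ for which $\mu_1$ is uniquely determined and*

$$\limsup_{m\to\infty}\ \varepsilon_m^{-1}\operatorname{dist}_{L^1}(\mu_1,X_m)=\infty .$$

*The same holds for the optimal $u_1$ in the family of Theorem 6.3(ii).*

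*Proof.* With the $L^1$ metric, $\mathbb B$ is complete and not compact. Every neighborhood of a point $f\in\mathbb B$ contains a set $(1-\delta)f+\delta\mathbb B$ with $\delta>0$. Compact subsets of $\mathbb B$ are therefore nowhere dense.

For each integer $C\ge1$, the set

$$\{f\in\mathbb B:\operatorname{dist}_{L^1}(f,X_m)\le C\varepsilon_m\text{ for all }m\}$$

is closed and totally bounded, hence compact. By Baire's theorem, some $f\in\mathbb B$ lies in none of these sets. Apply Theorem 6.3 with $K=\{f\}$. $\square$

The sets $X_m$ may be closed balls in finite element spaces, or finite unions of such balls. The corollary thus covers prescribed sequences of meshes as well as adaptive bisection with at most $m$ elements of fixed degree. The same category argument shows that $\mu_1$ can lie outside every space $W^{s,1}(\Omega)$, $s>0$, since the union of these spaces is contained in a countable union of compact subsets of $L^1(\Omega)$. For systems, any convergence rate for the multipliers in $L^1$ must therefore rest on assumptions beyond smooth data, the Slater condition and strong convexity.
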